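# A short proof of a corrected limit theorem for Cholesky profile least squares with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary.** Yao and Li (2013) estimated a regression curve and the within-subject covariance of balanced longitudinal data by combining the Cholesky decomposition with profile least squares. We give a short, self-contained proof of their main theorem in corrected form. One elementary lemma, involving only the $L^2$-norms of a random function and of its derivative, removes every remainder in the profile step. We work under their regularity conditions, with covariates on an interval and non-random bandwidths. The estimated Cholesky coefficients then agree with least squares on the true errors up to $o_p(n^{-1/2})$, and at interior points the curve estimate agrees to first order with the one that uses the true covariance. The two normal limits are false as printed. We prove them, with one norming constant repaired, under added conditions on error moments, bandwidths and tied covariates. Examples show that none of these additions can simply be dropped.

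*Keywords*: Cholesky decomposition; Local linear regression; Longitudinal data; Profile least squares; Undersmoothing

## 1. Introduction

Repeated measurements on a subject are usually correlated, and a good curve estimate should exploit this. Consider the model

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,J, \tag{1}$$

with independent subjects and fixed $J\geqslant2$. Lin and Carroll (2000) found that kernel estimating equations do best when they ignore the correlation, whereas the marginal kernel method of Wang (2003) gains from it. Linton *et al.* (2004) obtained a gain by decorrelating the data with an undersmoothed pilot estimate. Related two-step procedures are due to Martins-Filho and Yao (2009) and, for autoregressive errors, to Li and Li (2009). Yao and Li (2013) estimated the decorrelating transformation by profile least squares. Their theorem 1 gives normal limits for its coefficients and for the resulting curve estimate.

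Their proof, the only one that we know, reduces the first limit to a lemma on products of smoother matrices and estimated residuals. The proof of that lemma is not printed. The strategy is that of Fan and Huang (2005), which rests on uniform convergence rates for kernel averages of unbounded variables (Mack and Silverman, 1982). The innovation variances are treated as known.

We treat all remainders of the profile step at once. Each is built from random functions $u$ with $\|u\|=o_p(n^{-1/4})$ and $\|u'\|=o_p(n^{1/4})$ in $L^2$. By the Cauchy–Schwarz inequality, such a function is asymptotically orthogonal to the errors, however it depends on them. We therefore need no uniform rate for smoothed errors and no moment calculation for quadratic forms, and any consistent variance estimates may be used. The idea that smoothness can replace independence is familiar as stochastic equicontinuity (Andrews, 1994; Mammen and van de Geer, 1997). Our lemma 1 is an elementary instance that needs no entropy bound. We control the design by the integration-by-parts device of Nadaraya (1965).

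The printed theorem cannot be proved literally, because it has counterexamples. Most importantly, the error of the pilot estimate can enter the limit of the final estimate. We therefore prove expansions under the original conditions, and we add hypotheses only to read off the normal limits from them.

Section 2 defines the estimators and states the theorem, Section 3 gives the counterexamples and Section 4 concludes. Appendix A contains the original conditions and the complete proof.

## 2. Estimation procedure and main result

Let $\mathbf x_i$ and $\boldsymbol\varepsilon_i$ collect the covariates and errors of subject $i$. The pairs $(\mathbf x_i,\boldsymbol\varepsilon_i)$ are independent and identically distributed, $E(\boldsymbol\varepsilon_i|\mathbf x_i)=0$, and $\mathrm{cov}(\boldsymbol\varepsilon_i|\mathbf x_i)=\boldsymbol\Sigma$ is positive definite. The Cholesky decomposition gives

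$$\varepsilon_{ij}=\sum_{k<j}\phi_{jk}\varepsilon_{ik}+e_{ij}=\mathbf F_{ij}^{\mathrm T}\boldsymbol\phi+e_{ij},\qquad \mathrm{cov}(\mathbf e_i|\mathbf x_i)=\mathrm{diag}(d_1^2,\ldots,d_J^2). \tag{2}$$

Here $\boldsymbol\phi=(\phi_{jk})_{k<j}$, and $\mathbf F_{ij}$ has $\varepsilon_{ik}$ in position $(j,k)$ for $k<j$ and 0s elsewhere. Stacking over $(i,j)$ gives $\mathbf Y=\mathbf m+\mathbf F\boldsymbol\phi+\mathbf e$.

We adopt the usual conventions: the covariate support is an interval, $x_0$ is an interior point, and bandwidths are non-random and tend to 0. After rescaling, the support is $[0,1]$ and the kernel $K$ vanishes outside $[-1,1]$.

### 2.1. Profile least squares estimate

For a bandwidth $b$, put $t_{ij}=(x_{ij}-x)/b$ and $\mathbf z(t)=(1,t)^{\mathrm T}$. The local linear smoother with weights $w_1,\ldots,w_J$ maps an array $v=(v_{ij})$ to the function

$$Sv(x)=\sum_j\mathbf a_j(x)^{\mathrm T}\frac1{nb}\sum_iK(t_{ij})\mathbf z(t_{ij})v_{ij}, \tag{3}$$

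where

$$\mathbf a_j(x)=w_j\mathbf M(x)^{-1}(1,0)^{\mathrm T},\qquad \mathbf M(x)=\frac1{nb}\sum_{i,j}w_jK(t_{ij})\mathbf z(t_{ij})\mathbf z(t_{ij})^{\mathrm T}.$$

It reproduces linear functions. We apply it to matrices column by column, and in matrix formulas we identify a function with its values at the $x_{ij}$.

Let $\hat d_j$ be any consistent estimate of $d_j$. The procedure uses three smoothers:

- the pilot smoother $S_{\mathrm I}$, with bandwidth $g$ and all $w_j=1$;
- the profile smoother $S_p$, with bandwidth $h$, $w_1=0$ and $w_j=\hat d_j^{-2}$ for $j\geqslant2$;
- the final smoother $S_f$, with bandwidth $h$ and all $w_j=\hat d_j^{-2}$.

Put $\hat m_{\mathrm I}=S_{\mathrm I}\mathbf Y$, and form $\hat{\mathbf F}$ by replacing each $\varepsilon_{ik}$ in $\mathbf F$ with $y_{ik}-\hat m_{\mathrm I}(x_{ik})$. Let $\hat{\mathbf G}$ be diagonal, with $\hat d_j^2$ in row $(i,j)$. Using only the rows with $j\geqslant2$, define

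$$\hat{\boldsymbol\phi}_p=\{\hat{\mathbf F}^{\mathrm T}(I-S_p)^{\mathrm T}\hat{\mathbf G}^{-1}(I-S_p)\hat{\mathbf F}\}^{-1}\hat{\mathbf F}^{\mathrm T}(I-S_p)^{\mathrm T}\hat{\mathbf G}^{-1}(I-S_p)\mathbf Y. \tag{4}$$

The curve estimate uses all rows:

$$\hat m(x_0,\hat{\boldsymbol\phi}_p)=S_f(\mathbf Y-\hat{\mathbf F}\hat{\boldsymbol\phi}_p)(x_0). \tag{5}$$

The known-covariance estimate $\hat m_\Sigma(x_0)$ is expression (5) with the true $\boldsymbol\phi$ and $d_j$ in place of their estimates.

### 2.2. Asymptotic results

Let $f_j$ be the density of $x_{1j}$, and put $N=nJ$, $\mu_2=\int t^2K(t)\,\mathrm dt$ and $\nu_0=\int K^2(t)\,\mathrm dt$. Define

$$\tau(x_0)=\frac1J\sum_{j=1}^J\frac{f_j(x_0)}{d_j^2},\qquad \mathbf H=\sum_{j=2}^J\frac{E(\mathbf F_{1j}\mathbf F_{1j}^{\mathrm T})}{d_j^2},\qquad \mathbf V=\frac{\mathbf H}{J-1},\qquad \boldsymbol\Gamma=\mathrm{cov}\Big(\sum_{j=2}^J\frac{\mathbf F_{1j}e_{1j}}{d_j^2}\Big).$$

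The influence of the pilot estimate is measured by

$$\rho_n=g^2+\Big(\frac{\pi_n+n^{-1/2}}{nhg}\Big)^{1/2},\qquad \pi_n=\max_{k<j}\sup_zP(|x_{1j}-x_0|\leqslant h,\ |x_{1k}-z|\leqslant g).$$

A variable $\xi_{1j}$ satisfies the Lindeberg condition at $x_0$ with bandwidth $b$ if

$$E\{\xi_{1j}^2\,I(|x_{1j}-x_0|\leqslant b,\ \xi_{1j}^2>\eta nb)\}=o(b)\qquad\text{for every }\eta>0. \tag{6}$$

Conditions 1–6, listed in Appendix A, are those of Yao and Li (2013). Part (b) of the theorem uses two more.

*Condition 7.* The last innovation $e_{1J}$ satisfies equation (6) with $b=h$.

*Condition 8.* (i) $nh^5=O(1)$; (ii) $nhg^4\to0$; (iii) $\pi_n=o(g)$.

Condition 7 is automatic for almost every $x_0$. It holds for every $x_0$ if $e_{1J}$ has the moment that condition 5 requires of the earlier errors. It also does so if $e_{1J}$ is independent of the covariates, as the original proof tacitly assumes. Condition 8(iii) holds if each pair $(x_{1j},x_{1k})$ has a bounded density, or if $h=o(g)$.

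**Theorem 1.** Assume conditions 1–4 and 6.

(a) Let $\hat{\boldsymbol\phi}_{\mathrm{LS}}$ be the ordinary least squares estimate in the regressions (2), computed from the true errors. Then $\hat{\boldsymbol\phi}_p=\hat{\boldsymbol\phi}_{\mathrm{LS}}+o_p(n^{-1/2})$. If $\boldsymbol\Gamma$ is finite, then $\sqrt n(\hat{\boldsymbol\phi}_p-\boldsymbol\phi)\to N(0,\mathbf H^{-1}\boldsymbol\Gamma\mathbf H^{-1})$. In particular, if $\boldsymbol\Gamma=\mathbf H$,

$$\sqrt{n(J-1)}\,(\hat{\boldsymbol\phi}_p-\boldsymbol\phi)\to N(0,\mathbf V^{-1}). \tag{7}$$

(b) If conditions 5 and 7 also hold then, conditionally on the covariates,

$$\sqrt{Nh}\,\{\hat m(x_0,\hat{\boldsymbol\phi}_p)-m(x_0)-\tfrac12\mu_2m''(x_0)h^2-R_n\}\to N\{0,\nu_0/\tau(x_0)\}, \tag{8}$$

where $R_n=o_p(h^2)+O_p(\rho_n)$. If condition 8 holds as well, $R_n$ may be deleted.

(c) Without conditions 5, 7 and 8,

$$\hat m(x_0,\hat{\boldsymbol\phi}_p)-\hat m_\Sigma(x_0)=o_p\{h^2+g^2+(nh)^{-1/2}\}.$$

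Conditional convergence means that the conditional distribution function converges in probability at each point. We have $\boldsymbol\Gamma=\mathbf H$ whenever $e_{1j}$ has mean 0 and variance $d_j^2$ given the earlier errors, since the $\mathbf F_{1j}e_{1j}$ are then martingale differences. This covers Gaussian errors and independent innovations.

Yao and Li (2013) asserted result (7) with norming $\sqrt n$, and result (8) without $R_n$, under conditions 1–6 alone. Part (c) shows that their central claim, that estimating $\boldsymbol\Sigma$ costs nothing to first order, does hold under those conditions.

## 3. Counterexamples to the printed statement

The examples draw on Appendix A, which does not depend on them. Each modifies the following baseline: $J=2$, $x_0=\frac12$, $m=0$, $\phi_{21}=1$, $\hat d_j=d_j=1$ and $g=h=n^{-2/9}$. The $x_{ij}$ are uniform, the $e_{ij}$ are standard normal and all are independent. Write $T_n$ for the left-hand side of result (8) without $R_n$. Its printed limit is $N(0,\nu_0)$.

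Conditions 1–5 hold in every example. So does condition 6, because lemma 2 and the inequality $\sup u^2\leqslant\|u\|^2+2\|u\|\|u'\|$ give $\sup|\hat m_{\mathrm I}-m|=O_p\{g^2+(ng^2)^{-1/2}\}$.

### 3.1. Example 1: norming and fourth moments

For $J=3$ and Gaussian errors, theorem 1 gives $\sqrt n(\hat{\boldsymbol\phi}_p-\boldsymbol\phi)\to N(0,\mathbf V^{-1}/2)$. The printed norming is evidently a misprint.

Next, in the baseline, multiply each $\boldsymbol\varepsilon_i$ by an independent copy of a bounded variable $W$ with $E(W^2)=1<E(W^4)$. Then $\boldsymbol\Sigma$ is unchanged but $\boldsymbol\Gamma=E(W^4)\mathbf H$, so result (7) fails.

### 3.2. Example 2: the bandwidths

Take $m(x)=|x-x_0|^{5/2}$ and $h=n^{-1/7}$, which violates only condition 8(i). Then $m''(x_0)=0$ and $S_fm(x_0)=h^{5/2}\{\int|t|^{5/2}K(t)\,\mathrm dt+o_p(1)\}$. Hence $T_n$ diverges at rate $n^{1/14}$.

Now take $m(x)=x^2$ and $g=h=n^{-1/5}$, which violates only condition 8(ii). By bound (10), $S_{\mathrm I}m-m=\mu_2h^2+o_p(h^2)$ uniformly on $[h,1-h]$, and by lemma 2 it is $O_p(h^2)$ elsewhere. The pilot term (15) is therefore $P_n=\frac12\mu_2h^2+o_p(h^2)$, and $T_n\to N(\mu_2/\sqrt2,\nu_0)$.

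### 3.3. Example 3: tied covariates

Take $x_{i2}=x_{i1}$, which violates only condition 8(iii). Put $t_i=(x_{i1}-x_0)/h$ and let $K_2=K*K$. By bound (10), the coefficient of $\varepsilon_{ij}$ in $P_n/\hat\phi_{p,21}$ is $(4nh)^{-1}\{K_2(t_i)+o_p(1)\}$ uniformly in $i$. It depends only on the covariates and vanishes for $|t_i|>2$. Since $\varepsilon_{i1}+\varepsilon_{i2}=2e_{i1}+e_{i2}$,

$$T_n=(2nh)^{-1/2}\sum_i\{(K+K_2)(t_i)e_{i1}+(K+\tfrac12K_2)(t_i)e_{i2}\}+o_p(1).$$

The limiting variance is $\frac12\int\{(K+K_2)^2+(K+\frac12K_2)^2\}>\nu_0$.

### 3.4. Example 4: the last innovation

Multiply $e_{i2}$ by $B_i/(x_{i2}-x_0)^2$ where, given all other variables, $B_i$ is Bernoulli with mean $(x_{i2}-x_0)^4$. This preserves $\boldsymbol\Sigma$. It also preserves condition 5, which does not involve the last error, and only condition 7 fails. The expected number of non-zero $e_{i2}$ with $|x_{i2}-x_0|\leqslant h$ is $O(nh^5)=o(1)$. Expansion (14) now gives $T_n\to N(0,\nu_0/2)$.

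## 4. Concluding remarks

The regressors in equation (2) have mean 0 given the covariates, so smoothing removes almost nothing from them. This is why profile least squares reduces to ordinary least squares, using only second moments and condition 6. The pilot estimate matters more at the last step, where smoothing can average out its noise but in general not its bias. We have not treated data-driven bandwidths, or the result on working covariance matrices in theorem 2 of Yao and Li (2013).

## Appendix A: Proofs

The conditions of Yao and Li (2013) are as follows.

*Condition 1.* Each $f_j$ is Lipschitz continuous and bounded away from 0 on its support $[0,1]$. Covariates of one subject may be dependent.

*Condition 2.* $m$ is twice continuously differentiable on $[0,1]$.

*Condition 3.* $K$ is a symmetric, Lipschitz continuous probability density vanishing outside $[-1,1]$.

*Condition 4.* $nh^8\to0$ and $nh^2/\log^2n\to\infty$.

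*Condition 5.* For some $s>2$ and $\zeta>0$, every $\mathbf F_{1j}$ has a finite $s$th moment and $n^{1-2/s-2\zeta}h\to\infty$.

*Condition 6.* The function $\delta=\hat m_{\mathrm I}-m$ satisfies $\sup_{[0,1]}|\delta|=o_p(n^{-1/4})$.

Conditions 1–3 are assumed throughout. Besides textbook results, we use only the inequality of Dvoretzky *et al.* (1956): the empirical distribution function of $n$ independent copies of any real variable is uniformly within $\lambda$ of the true one, except with probability at most $C\exp(-2n\lambda^2)$, where $C$ is universal. Thus, even if the law of the copies $U_i$ varies with $n$,

$$\sup_{\text{intervals }A}\big|\#\{i:U_i\in A\}-nP(U_1\in A)\big|=O_p(\sqrt n). \tag{9}$$

For Lipschitz $\kappa$ vanishing outside $[-1,1]$, integration by parts then gives, uniformly in $\kappa$,

$$\sup_x\Big|\frac1{nb}\sum_i\kappa(t_{ij})-\int\kappa(t)f_j(x+bt)\,\mathrm dt\Big|\leqslant O_p\{(nb^2)^{-1/2}\}\int|\kappa'|. \tag{10}$$

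Let $\|\cdot\|$ be the norm of $L^2[0,1]$. An *error array* has the form $\xi_{ij}=\mathbf c_j^{\mathrm T}\boldsymbol\varepsilon_i$ with constant vectors $\mathbf c_j$. Examples are $\boldsymbol\varepsilon$, $\mathbf e$ and the columns of $\mathbf F$. A random Lipschitz function $u$, which may depend on the data in any way, is *negligible* if

$$\|u\|=o_p(n^{-1/4})\qquad\text{and}\qquad\|u'\|=o_p(n^{1/4}).$$

**Lemma 1.** If $u$ is negligible and $\xi$ is an error array then, for all $j$ and $k$,

$$\sum_i\xi_{ij}u(x_{ik})=o_p(\sqrt n),\qquad\sum_iu(x_{ik})^2=o_p(\sqrt n).$$

*Proof.* Divide $[0,1]$ into $q=\lceil\sqrt n\rceil$ equal cells, and let $A(t)$ be the cell containing $t$. If $x$ lies in a cell $A$ with left end point $a$, integration by parts gives

$$u(x)=\int_A\{q\,u(t)+\psi(x,t)u'(t)\}\,\mathrm dt,\qquad\psi(x,t)=q(t-a)-I(t>x)\in[-1,1]. \tag{11}$$

Hence $\sum_i\xi_{ij}u(x_{ik})=\int_0^1(quW_0+u'W_1)$, where

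$$W_0(t)=\sum_{i:\,x_{ik}\in A(t)}\xi_{ij},\qquad W_1(t)=\sum_{i:\,x_{ik}\in A(t)}\xi_{ij}\psi(x_{ik},t).$$

These do not involve $u$. Each is a sum over subjects of independent centred terms, with variance $O(n/q)$ uniformly in $t$. So $\|W_0\|$ and $\|W_1\|$ are $O_p(n^{1/4})$. As $q\|u\|+\|u'\|=o_p(n^{1/4})$, the Cauchy–Schwarz inequality proves the first claim.

Identity (11) also gives $u(x)^2\leqslant q^{-1}\int_A(q|u|+|u'|)^2$. By bound (9), the fullest cell contains $O_p(q)$ of the $x_{ik}$. Therefore $\sum_iu(x_{ik})^2\leqslant O_p(1)(q\|u\|+\|u'\|)^2=o_p(\sqrt n)$. ∎

In the next two lemmas, $S$ is the smoother (3). Its weights may be random, and they converge in probability to constants $\bar w_j\geqslant0$ that are not all 0.

**Lemma 2.** If $nb^2\to\infty$, then

(a) $\|Sv\|+b\|(Sv)'\|\leqslant O_p(1)\max|v_{ij}|$ for every random array $v$;

(b) $\|S\xi\|+b\|(S\xi)'\|=O_p\{(nb)^{-1/2}\}$ for every error array $\xi$;

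(c) $\sup|Sm-m|+b\|(Sm-m)'\|=O_p(b^2)$.

*Proof.* By bound (10), $\mathbf M(x)=\sum_j\bar w_j\int K(t)\mathbf z(t)\mathbf z(t)^{\mathrm T}f_j(x+bt)\,\mathrm dt+o_p(1)$ uniformly on $[0,1]$. For $b\leqslant\frac12$, $f_j(x+bt)$ is bounded away from 0 either on $0\leqslant t\leqslant1$ or on $-1\leqslant t\leqslant0$. So, with probability tending to 1, the eigenvalues of $\mathbf M(x)$ are uniformly bounded away from 0, and we work on that event. By bound (9), the windows $[x-b,x+b]$ contain uniformly $O_p(nb)$ observations, so $b\mathbf M'$ is uniformly $O_p(1)$. Thus

$$\operatorname*{ess\,sup}_x\{|\mathbf a_j(x)|+b|\mathbf a_j'(x)|\}=O_p(1). \tag{12}$$

Now differentiate expression (3). For $x$ outside a null set that does not depend on $v$,

$$|Sv(x)|+b|(Sv)'(x)|\leqslant O_p(1)\sum_{j,\kappa}\Big|\frac1{nb}\sum_i\kappa(t_{ij})v_{ij}\Big|. \tag{13}$$

Here $\kappa$ ranges over the bounded functions $K$, $tK$, $K'$ and $(tK)'$, and the factor $O_p(1)$ is free of $x$ and $v$.

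The right-hand side is at most $O_p(1)\max\{|v_{ij}|:|x_{ij}-x|\leqslant b\}$, which gives (a). For $v=\xi$, each average has second moment $O\{(nb)^{-1}\}$ uniformly in $x$, and integrating over $x$ gives (b).

For (c), let $l$ be the tangent line to $m$ at $x$. Since $Sl=l$, the functions $Sm-m$ and $S(m-l)$ have the same value and derivative at $x$. Apply inequality (13) to $m-l$, which is uniformly $O(b^2)$ on the window. The bound on $|Sm-m|$ extends to every $x$ by continuity. ∎

The next lemma is the standard pointwise calculation (Fan and Gijbels, 1996). In it, $t_{ij}$ is evaluated at $x=x_0$.

**Lemma 3.** Let $nb\to\infty$, let $\xi$ be an error array, and put $\omega=\sum_j\bar w_jf_j(x_0)$ and $Z_n=(nb)^{-1/2}\sum_{i,j}\bar w_jK(t_{ij})\xi_{ij}$. Then $\mathbf a_j(x_0)\to(\bar w_j/\omega,0)^{\mathrm T}$ in probability, and

$$Sm(x_0)=m(x_0)+\tfrac12\mu_2m''(x_0)b^2+o_p(b^2),\qquad\sqrt{nb}\,S\xi(x_0)=Z_n/\omega+o_p(1)=O_p(1).$$

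Suppose further that equation (6) holds for each $j$, and that the variance $s_n^2$ of $Z_n$ given the covariates is bounded away from 0 in probability. Then $Z_n/s_n\to N(0,1)$ conditionally on the covariates.

*Proof.* For bounded $\kappa$ vanishing outside $[-1,1]$, Chebyshev's inequality gives

$$\frac1{nb}\sum_i\kappa(t_{ij})=f_j(x_0)\int\kappa+o_p(1),\qquad\frac1{\sqrt{nb}}\sum_i\kappa(t_{ij})\xi_{ij}=O_p(1).$$

Thus $\mathbf M(x_0)\to\omega\,\mathrm{diag}(1,\mu_2)$, which gives the claims about $\mathbf a_j$ and $S\xi$. For $Sm$, subtract the tangent line at $x_0$. What remains is $\frac12m''(x_0)b^2t_{ij}^2+o(b^2)$ uniformly on the window, and we insert this in expression (3).

Given the covariates, the subjects contribute independent centred terms to $Z_n$. Use the inequality

$$\Big(\sum_j\alpha_j\Big)^2I\Big(\Big|\sum_j\alpha_j\Big|>\eta\Big)\leqslant J^2\sum_j\alpha_j^2I(|\alpha_j|>\eta/J).$$

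With equation (6), it shows that the conditional Lindeberg sum has expectation tending to 0. The Lindeberg–Feller theorem completes the proof. ∎

The last lemma serves only to avoid a separate assumption on $g$. If $g$ satisfies condition 4, its conclusion is immediate.

**Lemma 4.** Condition 6 implies that $ng^2\to\infty$.

*Proof.* We first show that equation (6) holds at almost every $x_0$, for any error array and all bandwidths with $nb\to\infty$. The functions $\gamma_r(x)=f_j(x)E\{\xi_{1j}^2I(\xi_{1j}^2>r)|x_{1j}=x\}$, $r=1,2,\ldots$, decrease to 0 almost everywhere. At a common Lebesgue point $x_0$, the left-hand side of equation (6) is at most $b\{2\gamma_r(x_0)+o(1)\}$ for each $r$. This proves the claim. Fix such an $x_0$ for $\xi=\boldsymbol\varepsilon$.

The pilot is undefined at $x_0$ if its window is empty, an event of probability at least $(1-Cg)^n$. So condition 6 forces $ng\to\infty$, and lemma 3 applies to $S_{\mathrm I}$. Its $s_n^2$ is bounded away from 0 in probability because $\boldsymbol\Sigma$ is positive definite.

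Suppose that $ng^2$ is bounded along a subsequence. There, lemma 3 gives $\sqrt{ng}\,\delta(x_0)=Z_n/\omega+o_p(1)$ with $Z_n/s_n\to N(0,1)$. But condition 6 gives $\sqrt{ng}\,\delta(x_0)=o_p\{(ng^2)^{1/4}\}=o_p(1)$, a contradiction. ∎

### A.1. Proof of theorem 1, part (a)

Write $\hat{\mathbf F}=\mathbf F-\boldsymbol\Delta$, where $\boldsymbol\Delta$ has $\delta(x_{ik})$ wherever $\mathbf F$ has $\varepsilon_{ik}$. Then

$$\begin{aligned}(I-S_p)\hat{\mathbf F}&=\mathbf F+\mathbf U,&\mathbf U&=-\boldsymbol\Delta-S_p\mathbf F+S_p\boldsymbol\Delta,\\(I-S_p)(\mathbf Y-\hat{\mathbf F}\boldsymbol\phi)&=\mathbf e+\mathbf r,&\mathbf r&=\boldsymbol\Delta\boldsymbol\phi-(S_p\mathbf m-\mathbf m)-S_p\mathbf e-S_p\boldsymbol\Delta\boldsymbol\phi.\end{aligned}$$

Every function occurring in $\mathbf U$ or $\mathbf r$ is negligible. For $\delta=(S_{\mathrm I}m-m)+S_{\mathrm I}\boldsymbol\varepsilon$, condition 6 bounds $\|\delta\|$, and lemmas 2 and 4 give $\|\delta'\|=O_p\{g+(ng^3)^{-1/2}\}=o_p(n^{1/4})$. For each of the other functions $u$, lemma 2 and conditions 4 and 6 give

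$$\|u\|+h\|u'\|=O_p\{h^2+(nh)^{-1/2}+\sup|\delta|\}=o_p(n^{-1/4}).$$

This suffices because $h^{-1}=o(\sqrt n)$.

For each $j$, the factor $\hat d_j^{-2}=O_p(1)$ comes out of the sum over $i$. So, by lemma 1 and the Cauchy–Schwarz inequality, all of $\mathbf F^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf U$, $\mathbf F^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf r$, $\mathbf U^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf e$, $\mathbf U^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf U$ and $\mathbf U^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf r$ are $o_p(\sqrt n)$. With $\mathbf H_n=n^{-1}\mathbf F^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf F$, definition (4) becomes

$$\{\mathbf H_n+o_p(n^{-1/2})\}(\hat{\boldsymbol\phi}_p-\boldsymbol\phi)=n^{-1}\mathbf F^{\mathrm T}\hat{\mathbf G}^{-1}\mathbf e+o_p(n^{-1/2}).$$

By the law of large numbers, $\mathbf H_n\to\mathbf H$, which is positive definite, and the right-hand side tends to 0 since $E(\mathbf F_{1j}e_{1j})=0$. Thus $\hat{\boldsymbol\phi}_p$ is consistent, and

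$$\hat{\boldsymbol\phi}_p-\boldsymbol\phi=\mathbf H_n^{-1}\sum_{j\geqslant2}\hat d_j^{-2}\,\frac1n\sum_i\mathbf F_{ij}e_{ij}+o_p(n^{-1/2}).$$

The matrix $\mathbf H_n$ is block diagonal with one block for each $j$. The weights therefore cancel, and the leading term is exactly $\hat{\boldsymbol\phi}_{\mathrm{LS}}-\boldsymbol\phi$. The normal limits follow from the central limit theorem and $(J-1)\mathbf H^{-1}=\mathbf V^{-1}$. ∎

### A.2. Proof of theorem 1, parts (b) and (c)

We have $\mathbf Y-\hat{\mathbf F}\hat{\boldsymbol\phi}_p=\mathbf m+\mathbf e+\boldsymbol\Delta\hat{\boldsymbol\phi}_p-\mathbf F(\hat{\boldsymbol\phi}_p-\boldsymbol\phi)$. Apply $S_f$, and use lemma 3 and the consistency of $\hat{\boldsymbol\phi}_p$ to obtain

$$\hat m(x_0,\hat{\boldsymbol\phi}_p)-m(x_0)=\tfrac12\mu_2m''(x_0)h^2+o_p(h^2)+\frac{Z_n+o_p(1)}{J\tau(x_0)\sqrt{nh}}+P_n. \tag{14}$$

Here $t_{ij}=(x_{ij}-x_0)/h$, $Z_n=(nh)^{-1/2}\sum_{i,j}K(t_{ij})e_{ij}/d_j^2$ and

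$$P_n=\sum_{k<j}\hat\phi_{p,jk}\,\mathbf a_j(x_0)^{\mathrm T}\mathbf Q_{jk},\qquad\mathbf Q_{jk}=\frac1{nh}\sum_iK(t_{ij})\mathbf z(t_{ij})\delta(x_{ik}). \tag{15}$$

We claim that $\mathbf Q_{jk}=O_p(\rho_n)$. The part $S_{\mathrm I}m-m$ of $\delta$ contributes $O_p(g^2)$ by lemma 2. The other part is $S_{\mathrm I}\boldsymbol\varepsilon(x)=\sum_\alpha\ell_\alpha(x)\varepsilon_\alpha$, where $\alpha$ runs over all observations and the $\ell_\alpha$ depend only on the covariates. By bounds (12) and (9), uniformly in $x$ and $\alpha$,

$$|\ell_\alpha(x)|\leqslant O_p(1)(ng)^{-1}I(|x_\alpha-x|\leqslant g),\qquad\sum_\alpha|\ell_\alpha(x)|=O_p(1).$$

This part contributes $\sum_\alpha c_\alpha\varepsilon_\alpha$ to a component of $\mathbf Q_{jk}$, where $c_\alpha=(nh)^{-1}\sum_i\kappa(t_{ij})\ell_\alpha(x_{ik})$ and $\kappa$ is $K$ or $tK$. Hence $\sum_\alpha|c_\alpha|=O_p(1)$ and

$$\max_\alpha|c_\alpha|\leqslant\frac{O_p(1)}{n^2hg}\sup_{z\in[0,1]}\#\{i:|x_{ij}-x_0|\leqslant h,\ |x_{ik}-z|\leqslant g\}=O_p\Big(\frac{\pi_n+n^{-1/2}}{nhg}\Big).$$

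The last step is bound (9), with $U_i=x_{ik}$ if $|x_{ij}-x_0|\leqslant h$ and $U_i=-1$ otherwise. Given the covariates, $\sum_\alpha c_\alpha\varepsilon_\alpha$ has mean 0 and variance at most $\lambda_{\max}(\boldsymbol\Sigma)\max_\alpha|c_\alpha|\sum_\alpha|c_\alpha|$. This proves the claim, so $P_n=O_p(\rho_n)$.

For part (b), equation (2) shows that the conditional variance of $Z_n$ is

$$\sum_jd_j^{-2}\frac1{nh}\sum_iK^2(t_{ij})=\nu_0J\tau(x_0)+o_p(1).$$

For $j<J$, condition 5 gives equation (6) for $e_{1j}$, because its left-hand side is at most

$$(\eta nh)^{1-s/2}E|e_{1j}|^s=h\,O\{(n^{1-2/s}h)^{-s/2}\}=o(h).$$

For $j=J$, equation (6) is condition 7. By lemma 3, $Z_n\to N\{0,\nu_0J\tau(x_0)\}$ conditionally. An $o_p(1)$ term does not affect conditional convergence, by Markov's inequality applied to its conditional tail probability. Expansion (14) therefore gives result (8) with $R_n=P_n+o_p(h^2)$. Under condition 8, lemma 4 yields $\sqrt{nh}\,\rho_n\to0$, and $\sqrt{nh}\,h^2=O(1)$. Hence $\sqrt{Nh}\,R_n=o_p(1)$.

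For part (c), expansions (14) and (15) also hold for $\hat m_\Sigma(x_0)$, with the same $Z_n$ and $\mathbf Q_{jk}$. The coefficients of $\mathbf Q_{jk}$ have the same limits in both cases. The two estimates thus differ by $o_p\{h^2+(nh)^{-1/2}+\rho_n\}$. Finally, $\pi_n=O(g)$ because the $f_k$ are bounded, and $n^{-1/2}=o(g)$ by lemma 4. So $\rho_n=O\{g^2+(nh)^{-1/2}\}$. ∎
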